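# Vector discrete problems: the size of scales needed for linear convolution of criteria under the majority and parametrized optimality principles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$-criteria discrete problems in which each criterion takes at most $k\ge3$ values. By a theorem of Emelichev and Pashkevich, linear convolution finds all $s$-efficient valuations once these values are replaced by $0,1,s+1,\dots,(s+1)^{k-2}$. We ask how much smaller the numbers can be if the order-preserving replacement is fitted to the problem, with distinct values kept at least 1 apart. For $2\le s\le n-4$ nothing can be saved in the worst case. The majority principle ($s=1$) behaves differently. Integers up to $2n(k-1)$ always suffice, and the order $nk$ is optimal when $n\le2^{(1-\varepsilon)k}$ for a fixed $\varepsilon>0$. The doubling scale is again exactly optimal when $n\ge(k-1)2^{k+1}$.

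## 1 Basic definitions and lemmas

Following [1], take a finite set of valuations $Y\subset\mathbf R^n$, where $n\ge2$, $|Y|\ge2$ and every criterion is to be minimized. Put $N_n=\{1,\dots,n\}$. Write $(z)^+$ and $(z)^-$ for the numbers of positive and of negative coordinates of a vector $z$. For $s\in N_{n-1}$, the *$s$-efficient* valuations form the set

$$C_s^n(Y)=\{z\in Y:\ s(y-z)^+\ge(y-z)^-\ \text{ for all } y\in Y\}.$$

The value $s=n-1$ gives the Pareto set. The value $s=1$ gives the set $M^n(Y)$ of majority efficient valuations, also called weak Condorcet winners:

$$M^n(Y)=\{z\in Y:\ \delta(y,z)\ge0\ \text{ for all } y\in Y\},\qquad \delta(y,z)=\sum_{i=1}^n\operatorname{sign}(y_i-z_i).$$

Let $\Lambda^n(Y,\lambda)$ be the set of minimizers of the convolution $\sum_i\lambda_iy_i$ on $Y$. Let $\Lambda^n(Y)$ be the union of these sets over all $\lambda$ with positive coordinates. The theorem of [1] states that $C_s^n(Y)\subseteq\Lambda^n(Y)$ whenever $Y\subset\mathbf R^n_+$ and

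$$y_i<y_i'\ \Longrightarrow\ (s+1)y_i\le y_i'\qquad(y,y'\in Y,\ i\in N_n).\tag{1}$$

Since $s$-efficiency depends only on the order of the values, condition (1) can always be met by rescaling the criteria. The price is that the numbers become very large. We measure this price as follows.

Put $Y_i=\{y_i:y\in Y\}$, and call $Y$ *$k$-graded* if $|Y_i|\le k$ for all $i$. Throughout, $k\ge3$. A *scale of height $H$* is a collection $f$ of functions $f_i:Y_i\to[0,H]$ such that

$$f_i(a')-f_i(a)\ge1\quad\text{for } a<a'.$$

Write $f(y)=(f_1(y_1),\dots,f_n(y_n))$. The scale is *$s$-solving* if $f(C_s^n(Y))\subseteq\Lambda^n(f(Y))$. An increasing affine change of any $f_i$ preserves this inclusion, so the height measures the ratio of the range of a criterion to its least gap.

Let $H_s(n,k)$ be the infimum of the numbers $H$ such that every $k$-graded set $Y\subset\mathbf R^n$ has an $s$-solving scale of height $H$. The scale may depend on $Y$ and on the criterion, and the weights may depend on the valuation sought. The values $0,1,s+1,\dots,(s+1)^{k-2}$ satisfy (1), so

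$$k-1\le H_s(n,k)\le(s+1)^{k-2}.\tag{2}$$

Condition (1) was obtained earlier for the Pareto principle in [2] and for the majority principle in [3]. Other transformations that make Pareto optima accessible to convolution are given in [4, 5]. These works supply sufficient transformations. Here we ask for the smallest one, mainly under the majority principle, for which (2) is the best published bound known to us. Theorem 1 shows that the upper bound in (2) is exact for $2\le s\le n-4$. Theorems 2 and 3 show that for $s=1$ it is exact only when $n$ is exponential in $k$, and that the true order is $nk$ for $n\le2^{(1-\varepsilon)k}$.

For a scale $f$ we always write $F_i(a)=f_i(a)-f_i(\min Y_i)$.

**Lemma 1.** *Let $z\in Y$ and $f(z)\in\Lambda^n(f(Y),\lambda)$. Let $I,J$ be disjoint sets of criteria with $z_i=t$ for $i\in I\cup J$. Suppose that $Y$ contains the vector $y$ obtained from $z$ by putting $y_i=t+1$ on $I$ and $y_i=\min Y_i$ on $J$. Then*

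$$\sum_{i\in I}\lambda_iF_i(t+1)\ge\sum_{i\in I\cup J}\lambda_iF_i(t).$$

**Proof.** This is the inequality $\sum_i\lambda_i(F_i(y_i)-F_i(z_i))\ge0$. ∎

Split $N_4$ into the pairs $\{1,2\}$ and $\{3,4\}$, and let $p'$ denote the partner of $p$.

**Lemma 2.** *Let $0<w_p\le v_p$ for $p\in N_4$, and let $W=w_1+w_2+w_3+w_4$. Suppose that*

$$v_p+v_r\ge W\qquad(p\in\{1,2\},\ r\in\{3,4\}),\tag{3}$$

$$2v_p+v_{p'}\ge W+w_p+w_{p'}\qquad(p\in N_4).\tag{4}$$

*Then $v_1v_2v_3v_4\ge16\,w_1w_2w_3w_4$.*

**Proof.** Put $P=w_1+w_2$, $Q=w_3+w_4$ and $V=v_1v_2v_3v_4$. Since $16w_1w_2w_3w_4\le P^2Q^2$, the claim holds whenever $V\ge P^2Q^2$. In particular it holds if $v_1,v_2\ge P$ and $v_3,v_4\ge Q$.

Otherwise, by symmetry, we may assume that $v_1\le v_2$ and $v_1=P-e$ with $0<e<P$. Then (3) and (4) give

$$v_3,v_4\ge Q+e,\qquad v_2\ge Q+2e.$$

Case 1. $e>P/2$. Here $w_1\le P-e<P/2$, so $w_1w_2=w_1(P-w_1)\le(P-e)e$. Hence

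$$V\ge(P-e)\,Q\,(Q+e)^2\ge4(P-e)e\,Q^2\ge16w_1w_2w_3w_4.$$

Case 2. $e\le P/2$ and $P-e\ge Q$. Then $(P-e)(Q+e)=PQ+e(P-e-Q)\ge PQ$. As $v_2\ge v_1$, we get $V\ge P^2Q^2$.

Case 3. $e\le P/2$ and $P-e<Q$. Then $v_3,v_4\ge\max\{P,Q\}$. With $\mu=\min\{P,Q\}$ we have

$$v_1v_2\ge(P-e)\,\mu\,(1+2e/P)=\mu\,(P+e-2e^2/P)\ge\mu P\ge\mu^2.$$

Again $V\ge P^2Q^2$. ∎

## 2 Examples

The first example repeats, at every grade, the familiar configuration of an efficient point lying above a simplex.

**Example 1.** Let $s\ge2$. Choose a number $d$ and a vector $g\in\mathbf R^{n-d}$ in one of two ways:

(a) $d=s+1$ and $g=(1,-1,-1,0,\dots,0)$, where $n\ge s+4$;

(b) $d=s$ and $g=(-1,0,\dots,0)$, where $n\ge s+1$.

Let $e_1,\dots,e_d$ be the unit vectors of $\mathbf R^d$. The $k$-graded set $Y$ consists of the valuations

$$z^{(t)}=(\underbrace{t,\dots,t}_{d},\ tg),\qquad y^{(t,i)}=((t+1)e_i,\ tg),\qquad t\in N_{k-2},\ i\in N_d.$$

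We show that *every $s$-solving scale for $Y$ has height at least $d^{k-2}$.*

First we check that each $z^{(t)}$ is $s$-efficient. The difference $y^{(t,i)}-z^{(t)}$ has one positive and $d-1\le s$ negative coordinates. Now let $y=z^{(u)}$ or $y=y^{(u,i)}$ with $u\ne t$.

In variant (a), the difference $y-z^{(t)}$ has at least two positive coordinates. These are the coordinates $s+3$ and $s+4$ if $u<t$, and the coordinate $s+2$ together with one of the first $d$ if $u>t$. So it has at most $s+2\le2s$ negative coordinates.

In variant (b), the coordinate $s+1$ is positive if $u<t$, and one of the first $d$ is positive if $u>t$. So at most $s$ coordinates are negative. In both variants $z^{(t)}\in C_s^n(Y)$.

Let $f$ be an $s$-solving scale, and let $\lambda$ be positive weights for which $f(z^{(t)})$ is optimal. By Lemma 1 and the inequality of arithmetic and geometric means,

$$\lambda_iF_i(t+1)\ge\sum_{j=1}^d\lambda_jF_j(t)\ge d\Big(\prod_{j=1}^d\lambda_jF_j(t)\Big)^{1/d},\qquad i\in N_d.$$

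When these inequalities are multiplied, the weights cancel:

$$\prod_{i=1}^dF_i(t+1)\ge d^{\,d}\prod_{i=1}^dF_i(t).$$

This holds for every $t\in N_{k-2}$, and $F_i(1)\ge1$. Hence $F_i(k-1)\ge d^{k-2}$ for some $i$.

In Example 1 a few extra criteria keep the different grades from interfering with one another. Theorem 2 will show that this is impossible under the majority principle. The next example uses many criteria and balances the losses against the gains exactly.

**Example 2.** Let $h\in N_{k-2}$, $m\ge2$ and $n\ge m2^{h+3}$. We construct a $k$-graded set $Y\subset\mathbf R^n$ for which *the height $H$ of every 1-solving scale satisfies*

$$H\ge(k-1-h)\,2^{h-1}\quad\text{if } m=2,\tag{5}$$

$$H\ge(k-1-h)\,2^{h}\quad\text{if } m=h+1.\tag{6}$$

*Criteria.* The *main* criteria are indexed by the set $X$ of all tuples

$$x=(j;x_0,x_1,\dots,x_{h+1}),\qquad j\in N_m,\quad x_r\in\{0,1\}.$$

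Each main criterion $x$ has a *mirror* criterion $\bar x$. This makes $m2^{h+3}$ criteria. Any remaining criteria are identically zero.

Put $\tau_t(x)=x_0+\dots+x_t \bmod 2$. For $t\in N_h$, a *$t$-block* is a subset of $X$ obtained by prescribing the parity $\tau_t$ and all bits $x_r$ with $r\ge t+2$. For each $t$, the $t$-blocks partition $X$.

The bits $x_t,x_{t+1}$ divide a $t$-block $T$ into four *cells*. Each cell contains $2^{t-1}$ bit strings, and so $m2^{t-1}$ criteria. We always number the cells $T_1,\dots,T_4$ so that $T_p$ and $T_{p'}$ have the same value of $x_{t+1}$.

*Valuations.* To every $u$-block $S$, $u\in N_h$, we assign a vector $z^S$. Its main coordinates are:

- $z^S_x=u$ if $x\in S$;
- $z^S_x=u+1$ if $x$ has all the bits prescribed by $S$ but the wrong parity $\tau_u$;
- otherwise, $z^S_x$ is the greatest $r\ge u+2$ for which $x_r$ differs from the prescribed bit.

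Its mirror coordinates are $z^S_{\bar x}=h+2-z^S_x$. All these numbers lie in $N_{h+1}$. The mirror criteria reverse every comparison, so $\delta(z^T,z^S)=0$ for any two blocks $S,T$.

Put $b=h+2-k\le0$ and $E=\{b,b+1,\dots,h+1\}$, so that $|E|=k$. Let $Y$ consist of all vectors $y$ whose main and mirror coordinates lie in $E$ and which satisfy

$$\delta(y,z^S)\ge0\quad\text{for every block } S.$$

Then $Y$ is $k$-graded, and every $z^S$ belongs to $M^n(Y)$.

*Admissible changes.* Fix a $t$-block $T$. Call a pair of disjoint sets $I,J\subset T$ *admissible* if, for some numbering of the cells, the sizes of their intersections with $T_1,\dots,T_4$ are

$$I:(1,0,1,0),\quad J:(0,1,0,1)\qquad\text{or}\qquad I:(2,1,0,0),\quad J:(0,1,1,1).\tag{7}$$

Let $y$ be obtained from $z^T$ by raising the coordinates in $I$ from $t$ to $t+1$ and lowering those in $J$ from $t$ to $b$. We claim that $y\in Y$.

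Take any $u$-block $S$. In the difference $\delta(y,z^S)=\delta(y,z^S)-\delta(z^T,z^S)$ only the criteria of $I\cup J$ contribute, and their contributions are:

| | $z_x^S<t$ | $z_x^S=t$ | $z_x^S=t+1$ | $z_x^S>t+1$ |
|---|---|---|---|---|
| $x\in I$ | $0$ | $1$ | $1$ | $0$ |
| $x\in J$ | $-2$ | $-1$ | $0$ | $0$ |

Case 1. Either $u>t$, or $u\le t$ and the blocks $S,T$ prescribe different values of some bit $x_r$ with $r\ge t+2$. Then $z^S_x>t$ on $T$, and no contribution is negative.

Case 2. $u=t$, and $S,T$ prescribe the same bits. Then $z^S_x\in\{t,t+1\}$ on $T$, so $\delta(y,z^S)\ge|I|-|J|=0$.

Case 3. $u<t$, and $S,T$ prescribe the same bits $x_r$ for $r\ge t+2$. The block $S$ also prescribes $x_{t+1}$. On the two cells of $T$ with the other value of $x_{t+1}$ we have $z^S_x=t+1$. Consider the remaining two cells.

If $u\le t-2$, then $S$ prescribes $x_t$ as well. So $z^S_x<t$ on the cell having that value of $x_t$, and $z^S_x=t$ on its partner.

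If $u=t-1$, the identity $\tau_{t-1}(x)\equiv\tau_t(x)+x_t \pmod 2$ shows that one of the two cells lies in $S$ and the other has the wrong parity. Again $z^S_x<t$ on one cell and $z^S_x=t$ on its partner.

Denote by $T_p$ the cell on which $z^S_x<t$. The table gives

$$\delta(y,z^S)=|I|-|I\cap T_p|-2|J\cap T_p|-|J\cap T_{p'}|.$$

For the first pattern in (7), this equals $2-1-0-1$ if $p\in\{1,3\}$, and $2-0-2-0$ if $p\in\{2,4\}$. For the second pattern, it equals $3-2-0-1$ if $p=1$, then $3-1-2-0$ if $p=2$, and $3-0-2-1$ if $p\in\{3,4\}$. All these numbers are zero, which proves that $y\in Y$.

Every main criterion $x$ belongs to $J$ for some admissible pair, so $b\in Y_x$. Also, $Y$ is closed under increasing a main coordinate within $E$. Therefore $Y_x=E$, and every scale satisfies

$$F_x(1)\ge1-b=k-1-h,\qquad x\in X.\tag{8}$$

*Growth on one block.* Let $f$ be a 1-solving scale of height $H$. Put

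$$q_x(t)=F_x(t+1)/F_x(t)>1,\qquad x\in X,\ t\in N_h.$$

Fix a $t$-block $T$ and positive weights $\lambda$ for which $f(z^T)$ is optimal. Order each cell $T_p$ by increasing $q_x(t)$, breaking ties arbitrarily, and select its first two criteria. Call the first of them *exceptional at level $t$*. Let $v_p$ and $w_p$ be the arithmetic means of $\lambda_xF_x(t+1)$ and of $\lambda_xF_x(t)$, respectively, over the two selected criteria.

Fix a pattern in (7) and a numbering of the cells. Apply Lemma 1 to all pairs $I,J$ of this pattern that consist of selected criteria, and average the resulting inequalities. The two patterns give

$$v_1+v_3\ge w_1+w_2+w_3+w_4,\qquad 2v_1+v_2\ge2w_1+2w_2+w_3+w_4.$$

Taken over all numberings, these are conditions (3) and (4). Moreover, $v_p/w_p$ is a weighted mean of the two smallest ratios in $T_p$. By Lemma 2 we therefore have

$$\prod_{p=1}^4\frac{v_p}{w_p}\ge16,\qquad q_x(t)\ge\frac{v_p}{w_p}\ \text{ for every non-exceptional } x\in T_p.\tag{9}$$

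*Growth over all levels.* Let $m=2$. Each cell of a $t$-block $T$ has $2^t$ criteria, so (9) gives

$$\prod_{x\in T}q_x(t)\ge16^{\,2^t-1}.$$

Hence the geometric mean of $q_x(t)$ over $X$ is at least $2^{1-2^{-t}}$. Multiplying over $t\in N_h$, we see that the geometric mean of $F_x(h+1)/F_x(1)$ over $X$ is at least $2^{h-1}$. Since $H\ge F_x(h+1)$ for all $x$, inequality (8) gives (5).

Let $m=h+1$. The $h+1$ criteria with a given bit string lie in a common cell at each level. So at most $h$ of them are exceptional at some level. For each bit string choose a criterion that is never exceptional, and let $X'$ be the set of chosen criteria.

Every cell of a $t$-block contains exactly $2^{t-1}$ elements of $X'$. By (9), the geometric mean of $q_x(t)$ over $X'$ is at least 2. Multiplying over $t\in N_h$ and using (8), we obtain (6).

## 3 Height of solving scales

The upper bound in (2) and the two variants of Example 1 give the following statement.

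**Theorem 1.** *If $2\le s\le n-4$, then*

$$H_s(n,k)=(s+1)^{k-2}.$$

*For all $2\le s\le n-1$ we have $H_s(n,k)\ge s^{k-2}$.*

Thus the height is exponential in $k$ for every $s\ge2$. For $s=1$ we use the classical observation that weak Condorcet winners are optimal strategies of the symmetric zero-sum game given by the majority margins, as are their mixtures (the maximal lotteries of [6]). The margin against a mixture is a sum of nondecreasing Borda-type scores. We choose a short mixture for which these scores can be made strictly increasing at little cost. For two grades it is known that the majority efficient valuations are the optima of the plain sum (see, for instance, [7]).

**Theorem 2.** *Every $k$-graded set $Y\subset\mathbf R^n$ has an integer-valued scale $f$ of height $2n(k-1)$ such that every valuation of $M^n(Y)$ minimizes the single convolution $\sum_if_i(y_i)$ on $Y$. In particular,*

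$$H_1(n,k)\le2n(k-1).$$

**Proof.** We may assume that $Y_i=\{0,1,\dots,|Y_i|-1\}$. Put $Z=M^n(Y)$. If $Z$ is empty, the identity scale will do. Otherwise let $Z_i=\{z_i:z\in Z\}$ and $a_i=\max Z_i$.

For each $i\in N_n$ and each integer $a$ with $1\le a\le a_i$, choose a valuation of $Z$ whose $i$-th coordinate is the least element of $Z_i$ not below $a$. List the chosen valuations, with repetitions, as $z^{(1)},\dots,z^{(L)}$, where $L=\sum_ia_i$. Define

$$B_i(a)=\sum_{l=1}^L\big(1+\operatorname{sign}(a-z_i^{(l)})\big),\qquad a\in Y_i.$$

Each summand is nondecreasing in $a$, and $0\le B_i(a)\le2L$.

Let $a\in Z_i$ and $0\le c<a$. Each of the integers $c+1,\dots,a$ has supplied a member of the list with $c<z_i^{(l)}\le a$. Its summand is 0 at $c$ and at least 1 at $a$. Hence

$$B_i(a)-B_i(c)\ge a-c.\tag{10}$$

Now put

$$f_i(a)=\max\{B_i(c)+a-c:\ c=0,1,\dots,a\}.$$

Then $f_i(a+1)\ge f_i(a)+1$ and $f_i\ge B_i\ge0$. By (10), $f_i=B_i$ on $Z_i$.

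To estimate the height, note that $f_i(a)\le f_i(a_i)\le2L$ for $a\le a_i$. For $a>a_i$, the terms of the maximum with $c\le a_i$ are at most $f_i(a_i)+a-a_i$, and the other terms are at most $2L+a-a_i$. So in all cases

$$f_i(a)\le2L+k-1-a_i\le2(n-1)(k-1)+a_i+k-1\le2n(k-1).$$

Finally, every $z^{(l)}$ is majority efficient. Therefore, for any $y\in Y$,

$$\sum_{i=1}^nf_i(y_i)\ge\sum_{i=1}^nB_i(y_i)=nL+\sum_{l=1}^L\delta(y,z^{(l)})\ge nL.$$

If $y\in Z$, the first inequality is an equality because $y_i\in Z_i$. The second is an equality too, because $\delta(y,z^{(l)})=-\delta(z^{(l)},y)\le0$. So every valuation of $Z$ attains the minimum. ∎

The scale just constructed is built from majority efficient valuations. Theorem 2 therefore bounds the size of the numbers needed, and is not by itself a method for finding $M^n(Y)$. The next theorem limits any further improvement, even with real-valued scales and separate weights for each valuation.

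**Theorem 3.** *Let $n\ge2$ and $\nu=\min\{n,2^k\}$. Then*

$$H_1(n,k)\ge\frac{\nu}{64}\,(k+1-\log_2\nu).\tag{11}$$

*If $n\ge(k-1)2^{k+1}$, then $H_1(n,k)=2^{k-2}$.*

**Proof.** If $\nu<32$, the right side of (11) is less than $k/2\le k-1$, and (2) applies.

Let $\nu\ge32$. Take $m=2$ and $h=\lfloor\log_2\nu\rfloor-4$ in Example 2. Then $1\le h\le k-4$ and $n\ge2^{h+4}$, as the example requires. Since $2^{h-1}>\nu/64$ and $k-1-h\ge k+3-\log_2\nu$, inequality (5) gives (11).

If $n\ge(k-1)2^{k+1}$, take $h=k-2$ and $m=k-1$. Then (6) gives $H_1(n,k)\ge2^{k-2}$, which meets the upper bound in (2). ∎

Theorems 2 and 3, together with (2), have the following consequences.

**Corollary 1.** *If $0<\varepsilon<1$ and $2\le n\le2^{(1-\varepsilon)k}$, then*

$$\frac{\varepsilon}{64}\,nk\le H_1(n,k)\le2nk.$$

**Corollary 2.** *Uniformly in $n\ge2$,*

$$\log_2H_1(n,k)=\min\{k,\ \log_2(nk)\}+O(\log k).$$

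**Corollary 3.** *Let $n(k)$ be the least number of criteria for which the doubling scale of* [1, 3] *is optimal, that is, for which $H_1(n,k)=2^{k-2}$. Then*

$$\frac{2^{k-3}}{k-1}\le n(k)\le(k-1)\,2^{k+1}.$$

For $n=2^{k-o(k)}$ below $2^k$, our upper and lower bounds on $H_1(n,k)$ may differ by a factor $O(k)$. We have not determined the exact order in that range.
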